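# The Sparse Linear Program Has the Optimal Horizon Exponent for Nearly Linear POMDPs unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the guarantees of the sparse linear program of Neu and Okolo (2022) can be improved in polynomial time. We study belief MDPs of explicitly given partially observable Markov decision processes (POMDPs). These always have a small core set, and the program computes the classical fast informed bound on them. If the optimal Q-function is within $\varepsilon$ of a linear function of the belief and $H=1/(1-\gamma)$, the program's greedy policy loses at most $2\varepsilon H^2$, while some other linear greedy policy loses at most $2\varepsilon H$. Our main result is that this gap cannot be closed efficiently. Unless NP = RP, no polynomial-time planner guarantees loss $\varepsilon H^\kappa$ for any $\kappa<2$, even with two actions and an extra factor polynomial in the size of the model. More precisely, exponents in $[1,2)$ are attainable if and only if NP = RP, and exponents in $[0,1)$ if and only if PSPACE = BPP.

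**Keywords:** Markov decision processes, linear programming, planning, partial observability, hardness of approximation

## 1. Introduction

Linear programs (LPs) with linearly parametrized value functions have been used for planning in large Markov decision processes (MDPs) since Schweitzer and Seidmann (1985) and De Farias and Van Roy (2003). Lakshminarayanan et al. (2017) and Shariff and Szepesvári (2020) showed that most constraints can be discarded when all feature vectors lie in the convex hull of a small core set. Neu and Okolo (2022) carried this idea over to action-value functions, so that one solution of a Reduced Approximate Linear Program (RALP) specifies a policy at every state. They bound its weighted $L_1$ error by $4\varepsilon H^2$, where $\varepsilon$ is the best uniform error in approximating $Q^*$ and $H=1/(1-\gamma)$.

The best general guarantees for core-set methods are of order $\varepsilon H$ for values and $\varepsilon H^2$ for policies. Yet the greedy policy of the best parameter vector loses only $2\varepsilon H$. It is natural to hope that a better objective, more constraints or a different algorithm would recover this factor of $H$, perhaps at the price of a factor depending on the number of features.

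We show that this would imply NP = RP. Our examples are belief MDPs of POMDPs, with the belief as the feature vector. Here the RALP coincides with the fast informed bound of Hauskrecht (2000), and $2\varepsilon$ is the largest value of being told the hidden state once. The planner receives the whole model, so the obstacle is purely computational. For guarantees of the form $\mathrm{poly}(\text{model size})\cdot\varepsilon H^\kappa$, we determine exactly when randomized polynomial time suffices:

| Exponent | Estimating $Q^*$ | Choosing actions |
|---|---|---|
| $\kappa\ge2$ | yes, by the RALP | yes, by the RALP |
| $1\le\kappa<2$ | yes, by the RALP | if and only if NP = RP |
| $0\le\kappa<1$ | if and only if PSPACE = BPP | if and only if PSPACE = BPP |

The main contribution is the lower bound for $\kappa<2$. The other entries follow from known techniques. The usual reductions for POMDPs hide a test from the agent, so that seeing the state is worth about as much as failing the test costs. We construct tests that are expensive to fail, although an optimal agent gains nothing from seeing them.

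## 2. Preliminaries

A POMDP consists of finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations, a kernel $P(s',o|s,a)$, rewards $r(s,a)\in[0,1]$, an initial distribution $\nu_0$ and a discount factor $\gamma$. All numbers are rational, and $H=1/(1-\gamma)\ge2$ is an integer. We write $N$ for the bit length of the explicit description, with $H$ in binary. The agent sees the observations but not the states.

The *belief MDP* has state space $\mathcal X=\Delta_{\mathcal S}$. At belief $x$, action $a$ earns $\sum_s x(s)r(s,a)$, and the next belief is the posterior given the new observation. Let $V^*$ and $Q^*$ be its optimal value functions and $T$ its Bellman optimality operator on Q-functions. Each $Q^*(\cdot,a)$ is a supremum of linear functions, and hence convex. The *loss* of a possibly history-dependent policy is
$$V^*(\nu_0)-\mathbb E\Big[\sum_{\tau\ge0}\gamma^\tau r(s_\tau,a_\tau)\Big].$$

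We will use the following standard fact. If $Q-Q^*$ takes values in an interval of length $D$, then every action greedy for $Q$ satisfies $V^*(x)-Q^*(x,a)\le D$. The greedy policy therefore has loss at most $DH$.

## 3. The Reduced Linear Program on Beliefs

Neu and Okolo (2022) assume that the features span the constants, that they approximate $Q^*$ uniformly, and that every feature vector is a convex combination of those of the core pairs. On a belief MDP, take
$$\varphi(x,a)=x\otimes e_a,\qquad Q_\theta(x,a)=\sum_s x(s)\theta(s,a),\qquad \varepsilon=\inf_\theta\|Q^*-Q_\theta\|_\infty,$$
where the norm ranges over all beliefs and actions. The first and third assumptions then hold automatically, with the $|\mathcal S||\mathcal A|$ core pairs $(e_s,a)$. Let $\xi_0$ be uniform on these pairs. The RALP minimizes $\langle\xi_0,Q_\theta\rangle$ subject to $\theta\ge F\theta$, where
$$(F\theta)(s,a)=(TQ_\theta)(e_s,a)=r(s,a)+\gamma\sum_o\max_{a'}\sum_{s'}P(s',o|s,a)\theta(s',a').$$
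With one auxiliary variable for each maximum, this is an LP of polynomial size. The fixed point of $F$ is the fast informed bound.

**Proposition 1** *Let $\theta^\circ(s,a)=Q^*(e_s,a)$. Then $\sup(Q_{\theta^\circ}-Q^*)=2\varepsilon$, and the greedy policy of $\theta^\circ$ has loss at most $2\varepsilon H$. The RALP solution is the fixed point of $F$. It satisfies*
$$0\le Q_{\rm RALP}-Q^*\le2\varepsilon H,$$
*and its greedy policy has loss at most $2\varepsilon H^2$. The constant $2$ cannot be decreased in either of the last two bounds.*

The proof is in Appendix A.1. The first identity says that $2\varepsilon$ is the most an agent could gain from being told the current state after committing to its next action. To compare the RALP with arbitrary algorithms, we use the following definition.

**Definition 2** *An* efficient planner *is a randomized algorithm that receives a POMDP and $\delta\in(0,1]$, interacts with the POMDP, and produces its first $\tau$ actions in time $\mathrm{poly}(N,H,1/\delta,\tau)$. It has* exponent $\kappa\ge0$ *if, for some constant $C\ge1$, its loss on every input is at most*
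$$CN^CH^\kappa\varepsilon+\delta.\tag{1}$$
*An* efficient estimator *outputs a vector $\theta$ in randomized time $\mathrm{poly}(N,H,1/\delta)$. It has exponent $\kappa$ if $\mathbb E\|Q_\theta-Q^*\|_{1,\xi_0}$ is at most (1).*

This covers both global planners and local planners that replan at every step. Beliefs and their transitions can be computed from the model, so it also covers polynomial-time methods that use a simulator of the belief MDP.

**Proposition 3 (Main result)**

1. *An efficient planner with exponent $2$ and an efficient estimator with exponent $1$ exist.*
2. *For each $\kappa\in[1,2)$, an efficient planner with exponent $\kappa$ exists if and only if* NP = RP.
3. *For each $\kappa\in[0,1)$, an efficient planner with exponent $\kappa$ exists if and only if* PSPACE = BPP. *The same holds for estimators.*

*The "only if" statements hold already for POMDPs with two actions.*

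Part 1 follows from Proposition 1. The "if" directions are proved in Appendix A.2, and the "only if" directions are the subject of the next section.

## 4. Lower Bounds

We describe the constructions using costs $c=1-r$, and write $W^*=H-V^*$ for the optimal cost. Every state has a *label*, and the observation is the label of the state just entered. A belief is *single-label* if all states in its support share a label. It is enough to control these beliefs.

**Lemma 4** *If $U:\mathcal S\to\mathbb R$ satisfies $|W^*(x)-\langle x,U\rangle|\le\eta$ for every single-label belief $x$, then $\varepsilon\le\eta$.*

**Proof** Put $\theta(s,a)=H-c(s,a)-\gamma\,\mathbb E[U(s')|s,a]$. From any belief $x$ and action $a$, the next belief $x'$ is single-label, and its mean is the law of the next state. Hence
$$Q_\theta(x,a)-Q^*(x,a)=\gamma\,\mathbb E\big[W^*(x')-\langle x',U\rangle\big]\in[-\eta,\eta].\qquad\blacksquare$$

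### 4.1 Exponents below one

**Proposition 5** *Let $\kappa<1$. If an efficient estimator or planner has exponent $\kappa$ on two-action POMDPs, then* PSPACE = BPP. *If a planner attains this exponent after unlimited preprocessing, which passes a string of length $\mathrm{poly}(N,H,1/\delta)$ to its efficient online part, then* PSPACE = MA.

The second statement says that, unless PSPACE = MA, no compact representation of global policies improves on the exponent of linear greedy policies.

The proof uses the following form of the known connection between POMDPs and interactive proofs. We derive it in Appendix A.3.

**Lemma 6** *Let $L\in$ PSPACE. From a string $u$ one can construct in polynomial time a two-action labelled process, the* quiz *of $u$, that ends after a fixed number of steps in a state* won *or* lost. *Its labels include the step number, and its probabilities are dyadic. If $u\in L$, some policy wins with probability $1$. Otherwise, every policy wins with probability at most $1/2$.*

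**Definition 7 (Audit)** *Let $k$ exceed the length of the quiz of $u$ by at least two, and let $H\ge4k$. The* audit *of $u$ repeats a cycle of $k$ steps forever. The cycle begins at an* entry *state with its own label, where the agent either takes the quiz or declines it. Both branches are padded with idle steps, so that the $k$-th state is* won, lost *or* declined. *These states cost $0$, $\eta$ and $\eta/2$ respectively, where*
$$\eta=\frac{2(1-\gamma^k)}{\gamma^{k-1}}\le\frac{4k}{H}\le1.$$
*All other costs are zero, and every label shows the position in the cycle.*

The least expected cost at the end of a cycle is $0$ if $u\in L$, and exactly $\eta/2$ otherwise. Summing over cycles gives
$$W^*(\text{entry})=\mathbb I\{u\notin L\}.\tag{2}$$
Suppose that $x$ is a single-label belief with $i\le k$ steps left before the next entry. Then $\gamma^iW^*(\text{entry})\le W^*(x)\le\eta+\gamma^iW^*(\text{entry})$. Since $1-\gamma^k\le\eta$, we obtain
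$$\big|W^*(x)-\mathbb I\{u\notin L\}\big|\le\eta.\tag{3}$$

**Proof of Proposition 5** Let $L$ be PSPACE-complete and let $n=|u|$. By (3) and Lemma 4, the audit has $\varepsilon\le4k/H$. Its size $N$ is polynomial in $n$ and $\log H$. Take $\delta=1/(100N)$ and let $H$ be a sufficiently large fixed power of $n$. Since $\kappa<1$, the bound (1) is at most $1/(50N)$ for large $n$.

*Estimators.* There are at most $N$ core pairs, so the expected maximum error over them is at most $1/50$. By (2) and Markov's inequality, rounding $H-\max_a\theta(\text{entry},a)$ decides $L$ with error probability at most $1/25$.

*Planners.* Add an initial state with two choices. One leads to the entry. The other leads to a state of cost $1/2$, followed by a free absorbing state. Giving each new state its own label preserves the bound on $\varepsilon$, and we choose $H$ and $\delta$ as before. The optimal first action decides $L$, and the other action loses $\gamma/2\ge1/4$. The planner therefore errs with probability at most $2/25$.

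*Preprocessing.* Start the audit at its entry. If $u\in L$, some string makes the online part incur expected discounted cost at most $1/50$. If $u\notin L$, every policy incurs at least $1-\gamma^{k\lfloor H/k\rfloor}>1/3$ in expectation during the first $H$ steps. The total discounted cost never exceeds $2$. A verifier that is given the string can thus separate the two cases with a constant number of simulations. ■

### 4.2 Exponents below two

In an audit, every policy loses at most $2$. We now use audits to build a process in which $\varepsilon$ is still about $1/H$, but a planner that cannot solve SAT loses almost $H$.

**Proposition 8** *There is an absolute constant $c_0$ with the following property. Let $\psi$ be a 3-CNF formula of length $n\ge2$, and let $t,J\ge1$ be integers. Put $H=2^{tJ}$ and $K=(nt)^{c_0}$, and suppose that $H\ge4KJ$. In time $(n^tJ)^{c_0}$ one can construct a two-action POMDP with $\gamma=1-1/H$ and dyadic probabilities such that, if $\psi$ is satisfiable:*

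1. *$\varepsilon\le4K/H$;*
2. *every policy with loss less than*
$$B=\frac{H}{32KJ4^J}$$
*produces, with probability greater than $1/2$, a polynomial-time checkable certificate of the satisfiability of $\psi$ among its first $H/2$ actions.*

For fixed $t$, the size of this POMDP is only polylogarithmic in $H$. This is what rules out trading a power of the horizon for a power of the dimension. We outline the construction here and give the full proof in Appendix A.4.

**Proof sketch** The agent announces a probabilistically checkable proof for $\psi$, one bit at a time, while a hidden test records a few of the bits. If the test fails, the agent pays a penalty and starts again.

An agent that could see the test could pass it by tailoring its answers. To make this worthless, we treat the recorded bits as a *claim* about the lexicographically first valid proof, and this claim may later be audited. The penalties are chosen so that passing with a false claim has the same optimal cost as failing. Announcing that particular proof is then optimal in all hidden states simultaneously. Hence $W^*$ is exactly linear on each label outside the audits.

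This indifference between a false claim and a failure relies on the ability to succeed at the next attempt. A planner without a proof instead pays the penalty over and over. To keep it from escaping into an audit, we require $J$ consecutive passes. Storing $J$ claims would take too many states, so after each pass a coin retains either the old claim or the new one. Penalties that grow by a factor of four per level compensate for the discarded claims. ■

**Corollary 9** *If an efficient planner has exponent $\kappa<2$ on two-action POMDPs, then* NP = RP. *Moreover, suppose that 3-SAT with $v$ variables has no randomized $2^{o(v)}$-time algorithm. Then, for an absolute constant $c_1$, no efficient planner has loss at most $\varepsilon H^2/(\log_2H)^{c_1}+\delta$ on all two-action POMDPs with sufficiently large $H$.*

**Proof** Run the planner with $\delta=1$ for $H/2$ steps on the POMDP of Proposition 8, and accept if it produces a certificate. This never accepts an unsatisfiable formula. It remains to choose parameters for which the planner's guarantee is below $B$ on satisfiable formulas.

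For the first claim we may assume $\kappa\ge1$. Fix an integer $t\ge4/(2-\kappa)$, and set $J=\lceil b\log_2n\rceil$ for a constant $b$. Then $H$ and $N$ are polynomial in $n$, and $4^J=H^{2/t}$. The guarantee (1) is at most $5CKN^CH^{\kappa-1}$. Its ratio to $B$ is at most
$$160\,CK^2JN^CH^{\kappa-2+2/t}\le160\,CK^2JN^C4^{-J}\le160\,CK^2JN^Cn^{-2b}.$$
Since $N\le(n^tJ)^{c_0}$, this tends to zero when $b$ is large enough. The condition $H\ge4KJ$ then also holds for large $n$. Hence SAT is in RP.

For the second claim, delete repeated clauses, so that $n\le v^4$ for large $v$. Take $t=\lceil\sqrt v\rceil$ and $J=\lceil\log_2v\rceil$. Then $K^2J4^J$ is bounded by a fixed polynomial in $v$, and $\log_2H\ge\sqrt v$. The ratio of the guarantee to $B$ is at most
$$128K^2J4^Jv^{-c_1/2}+32KJ4^J/H,$$
which tends to zero when $c_1$ is large enough. The total running time is $2^{O(\sqrt v\log v)}$, a contradiction. ■

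In all the constructions of this section, the belief becomes a point mass at bounded intervals. Only finitely many beliefs are therefore reachable from $\nu_0$ and the core pairs. The lower bounds thus also apply to succinctly described finite MDPs that satisfy the three assumptions of Neu and Okolo (2022).

## 5. Related work

Error bounds for value iteration with convex interpolation go back to Gordon (1995) and Tsitsiklis and Van Roy (1996), and the upper bounds in Proposition 1 are instances of their contraction argument. Zanette et al. (2019) and Shariff and Szepesvári (2020) give efficient planners under core-set assumptions. The latter obtain value error $O(\varepsilon H)$ and loss $O(\varepsilon H^2)$. Neu and Okolo (2023) give an efficient global planner under additional Bellman-closedness conditions.

There were good reasons to expect a better exponent. For state aggregation, Van Roy (2006) showed that suitable projection weights remove a horizon factor from the loss. For parameters of constant sparsity, Du et al. (2025) obtain loss $O(\varepsilon H)$ with polynomially many samples, along with a nearly matching lower bound. Without a core set, even exact realizability is hard, both statistically (Weisz et al., 2021) and computationally (Kane et al., 2022). Those results do not apply here, since the RALP is exact when $\varepsilon=0$.

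The fast informed bound refines the QMDP heuristic of Littman et al. (1995). Our sharpness example uses the familiar tendency of these heuristics to wait for information that never arrives. Bozkurt et al. (2026) give suboptimality bounds for the related certainty-equivalent policies.

Hiding a random clause in the state is due to Papadimitriou and Tsitsiklis (1987). Lemma 6 follows the ideas of Condon (1991) and Condon et al. (1997), and Lusena et al. (2001) give general inapproximability results for POMDPs. Keeping a verifier's memory small by randomly reducing several claims to one is a standard idea in interactive proofs.

Hardness under structural promises is known for small covers of the optimally reachable beliefs (Hsu et al., 2007) and for informative observations (Golowich et al., 2023). The former is closest in spirit to our result, since there too a short piece of advice makes a hard problem easy. We are not aware of an earlier hardness result for POMDPs whose optimal Q-function is uniformly close to linear.

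## 6. Conclusion

On belief MDPs, the sparse LP attains the best polynomial-time horizon exponent for values unless PSPACE = BPP, and the best exponent for policies unless NP = RP. Its feature class contains a policy whose guarantee is better by a factor of $H$, but matching that guarantee is NP-hard under randomized reductions.

These lower bounds are conditional, and they concern running time rather than simulator queries. We have not determined the best power of $\log H$ in Corollary 9, or whether the same thresholds hold with a bounded number of observations.

## References

B. Bozkurt, A. Mahajan, A. Nayyar, and Y. Ouyang. Sub-optimality bounds for certainty equivalent policies in partially observed systems. arXiv:2602.02814, 2026.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 1998.

A. Condon. Space-bounded probabilistic game automata. *Journal of the ACM*, 1991.

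A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing*, 1997.

D. P. De Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 2003.

A. Y. Du, L. F. Yang, and R. Wang. Misspecified Q-learning with sparse linear function approximation: Tight bounds on approximation error. *ICLR*, 2025.

N. Golowich, A. Moitra, and D. Rohatgi. Planning and learning in partially observable systems via filter stability. *STOC*, 2023.

G. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.

M. Hauskrecht. Value-function approximations for partially observable Markov decision processes. *JAIR*, 2000.

D. Hsu, W. S. Lee, and N. Rong. What makes some POMDP problems easy to approximate? *NeurIPS*, 2007.

D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gap in reinforcement learning. *COLT*, 2022.

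C. Lakshminarayanan, S. Bhatnagar, and C. Szepesvári. A linearly relaxed approximate linear program for Markov decision processes. *IEEE Transactions on Automatic Control*, 2017.

M. Littman, A. Cassandra, and L. Kaelbling. Learning policies for partially observable environments: Scaling up. *ICML*, 1995.

C. Lusena, J. Goldsmith, and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *JAIR*, 2001.

G. Neu and N. Okolo. A sparse linear program for global planning in large MDPs. 2022.

G. Neu and N. Okolo. Efficient global planning in large MDPs via stochastic primal-dual optimization. *ALT*, 2023.

A. Ng and M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*, 2000.

C. Papadimitriou and J. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 1987.

P. Schweitzer and A. Seidmann. Generalized polynomial approximations in Markovian decision processes. *Journal of Mathematical Analysis and Applications*, 1985.

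A. Shamir. IP = PSPACE. *Journal of the ACM*, 1992.

R. Shariff and C. Szepesvári. Efficient planning in large MDPs with weak linear function approximation. *NeurIPS*, 2020.

J. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 1996.

B. Van Roy. Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 2006.

G. Weisz, P. Amortila, and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Limiting extrapolation in linear approximate value iteration. *NeurIPS*, 2019.

## Appendix A. Remaining proofs

### A.1 Proof of Proposition 1

**The bounds.** Convexity gives $Q_{\theta^\circ}\ge Q^*$. Let $D=\sup(Q_{\theta^\circ}-Q^*)$. Subtracting $D/2$ from every entry of $\theta^\circ$ shows that $\varepsilon\le D/2$. Conversely, if $\|Q_\theta-Q^*\|_\infty\le e$, then $\theta^\circ\le\theta+e$, so $Q_{\theta^\circ}\le Q^*+2e$. Thus $D=2\varepsilon$, and the loss bound for $\theta^\circ$ follows from Section 2.

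The map $F$ is monotone and satisfies $F(\theta+z\mathbf 1)=F\theta+\gamma z\mathbf 1$, so it is a $\gamma$-contraction. Let $\theta_F$ be its fixed point. Iterating $\theta\ge F\theta$ shows that every feasible point dominates $\theta_F$, which is therefore the unique optimum.

Applying $T$ to $Q^*\le Q_{\theta^\circ}\le Q^*+2\varepsilon$ at the core pairs gives $\theta^\circ\le F\theta^\circ\le\theta^\circ+2\gamma\varepsilon$. Iteration yields $\theta^\circ\le\theta_F\le\theta^\circ+2\gamma\varepsilon H$. Hence
$$Q^*\le Q_{\theta_F}\le Q^*+2\varepsilon(1+\gamma H)=Q^*+2\varepsilon H,$$
and the greedy policy has loss at most $2\varepsilon H^2$.

**Sharpness.** We work with costs $1-r$. Take actions $\{0,\dots,n\}$ with $n\ge2$, and put $\beta=1-1/n$ and $\Lambda=\gamma^2\beta$. There are four locations, and each observation reveals the location left and the location entered.

- The *room* has states $(\sigma,\sigma')\in[n]^2$. Action $a$ costs $\mathbb I\{a\ne\sigma\}/H$. The next state is $(\sigma',\sigma'')$, with $\sigma''$ uniform.
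- The *lobby* has states $\sigma\in[n]$, on which $\nu_0$ is uniform. Action $0$ costs $\gamma^2\beta\Lambda$ and keeps the state. An action $a\ge1$ is free. It leads to the room state $(1,1)$ if $a=\sigma$, and to the exit otherwise.
- The *exit* costs $\Lambda$ and leads to the free absorbing *end*.

At a room belief $x$, the optimal cost when starting with action $a$ is
$$\frac{x(\sigma\ne a)}H+\frac\gamma H\Big(1-\max_b x(\sigma'=b)\Big)+\Lambda.$$
Both $(1,1)$ and the exit therefore have optimal cost $\Lambda$, so each $Q^*(\cdot,a)$ is constant on lobby beliefs. Since the location left is observed, $Q^*$ at a general belief is the average of its values conditional on the location. It follows that $2\varepsilon=\gamma\beta/H$.

Substitution in the fixed-point equation shows that $H-\theta_F$ equals $\mathbb I\{a\ne\sigma\}/H$ in the room. In the lobby it equals $\gamma\Lambda\,\mathbb I\{a\ne\sigma\}$ for $a\ge1$, and $\gamma^2\beta\Lambda$ for $a=0$.

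At the uniform room belief, the error is $\gamma\beta/H+\Lambda=\gamma\beta=2\varepsilon H$. At $\nu_0$, the greedy policy plays $0$ forever and loses at least $\gamma^4\beta^2H-1$. The ratio of this quantity to $2\varepsilon H^2=\gamma\beta H$ tends to one as $n,H\to\infty$. ■

### A.2 The conditional upper bounds in Proposition 3

Suppose that NP = RP. We use policy search with fixed random seeds, as in Ng and Jordan (2000). Let $\Theta$ consist of the vectors whose entries are multiples of $\delta/(4H)$ in $[0,H]$, and fix a rule for breaking ties. Rounding $\theta^\circ$ down gives a member of $\Theta$ whose greedy policy has loss at most $2\varepsilon H+\delta/4$.

Simulate the greedy policy of $\theta$ for $O(H\log(2H/\delta))$ steps, using a seed $\omega$ of polynomial length. This gives a return $g(\theta,\omega)\in[0,H]$, computable in polynomial time, whose mean is within $\delta/16$ of the policy's value.

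Since $\log|\Theta|$ is polynomial, Hoeffding's inequality and a union bound show that polynomially many seeds estimate all these means to within $\delta/16$, except with probability $\delta/(8H)$. Maximizing the empirical mean over $\Theta$ is an NP optimization problem. Under NP = RP it can be solved in polynomial time with failure probability $\delta/(8H)$. The resulting policy has expected loss at most $2\varepsilon H+\delta$.

Now suppose that PSPACE = BPP. Truncating the problem after $O(H\log(2H/\delta))$ steps changes all values by at most $\delta/4$. Optimal values and actions of the truncated problem are computable in polynomial space by depth-first recursion over histories. After amplification, this gives an efficient planner and an efficient estimator with expected error at most $\delta$. ■

### A.3 Proof of Lemma 6

By Shamir (1992), $L$ has a public-coin interactive proof with a polynomial-time verifier, perfect completeness and soundness error at most $1/2$. Write its transcript as a sequence of bits, each set by the prover or by a fair coin. Let the prover then append the gate values of the verifier's circuit.

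The usual encoding of circuits gives a 3-CNF formula with $M$ clauses. After repeating clauses, we may take $M$ to be a power of two. If $u\in L$, the prover can always satisfy the formula. Otherwise, every prover violates some clause with probability at least $1/2$.

The quiz runs this protocol $2M$ times. At the start of each run, a uniformly random clause is stored in the hidden state. The agent supplies the prover's bits as actions, and each coin is displayed in the next label. The hidden state also records whether the stored clause has been satisfied so far, and whether the stored clauses of all earlier runs were satisfied. The agent wins if all $2M$ stored clauses are satisfied. This uses polynomially many states.

If $u\in L$, the honest prover always wins. Otherwise, the assignments are independent of the stored clauses, because no label before the last depends on them. Conditional on the earlier runs, each run therefore fails with probability at least $1/(2M)$. The probability of winning is at most $(1-1/(2M))^{2M}<1/2$. ■

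### A.4 Proof of Proposition 8

We use the PCP theorem (Arora et al., 1998) in the following form. There is a constant $q$ and a polynomial-time algorithm that maps $\psi$ to a list of *checks* on strings $w\in\{0,1\}^\ell$. Each check reads at most $q$ fixed positions. The number of checks is a power of two, and both it and $\ell\ge1$ are polynomial in $n$. If $\psi$ is satisfiable, some string passes every check. Otherwise, every string passes at most half of them.

Call a string *convincing* if it passes more than half of the checks. A convincing string is a certificate of satisfiability. A *test* $\rho$ is a $t$-tuple of checks, and it is passed when all of them are. A string that is not convincing passes a uniformly random test with probability at most $2^{-t}$.

Let $w^*$ be the lexicographically first string that passes every check, if there is one. A *claim* is an assignment of bits to at most $qt$ positions. It is *true* if $w^*$ exists and agrees with it, and *false* otherwise. The set of pairs $(\psi,u)$ with $u$ true is in PSPACE. Definition 7 therefore provides an audit for every claim, and we give these audits disjoint labels and a common period $k=\mathrm{poly}(n,t)$. Constructing them does not require knowing $w^*$.

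**The POMDP.** Besides the audits, there are *exam states* $(j,u,i,\rho,v)$, where:

- $j\in\{0,\dots,J-1\}$ is the level;
- $u$ is the claim currently held;
- $i\in\{0,\dots,\ell\}$ counts the announced bits;
- $\rho$ is a test;
- $v$ is a claim assigning bits to those positions of $\rho$ that are at most $i$.

For $i<\ell$ the label is $(j,u,i)$. For $i=\ell$ the label is the whole state.

To *start level $j$ with claim $u$* means to move to $(j,u,0,\rho,\emptyset)$ with a fresh uniform $\rho$. To start level $J$ with claim $u$ means to move to the entry of the audit of $u$. The process begins by starting level $0$ with the empty claim. Put $f_j=4^{j-J}$. The dynamics are as follows.

1. If $i<\ell$, the action is the announced bit $w_{i+1}$. It is added to $v$ if $\rho$ reads that position, and $i$ increases by one. The cost is zero.
2. If $i=\ell$ and either $v$ fails $\rho$ or the action is $0$, the agent pays $f_j$ and starts level $0$ with the empty claim.
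3. If $i=\ell$, $v$ passes $\rho$ and the action is $1$, the cost is zero. A fair coin selects $u$ or $v$, and level $j+1$ starts with the selected claim.

There are $n^{O(t)}$ claims and tests, and each number in the model has $\mathrm{poly}(n,t,J)$ bits. For a suitable $c_0$, the construction thus takes time at most $(n^tJ)^{c_0}$, and $k,\ell+1\le K$. In particular, $H\ge4k$ and $\gamma^{\ell+1}\ge1/2$. From now on, assume that $\psi$ is satisfiable.

**Part 1.** On the audit of $u$, define $U=\mathbb I\{u\text{ is false}\}$. On exam states, define
$$U(j,u,i,\rho,v)=\gamma^{\ell-i}f_j\,\mathbb I\{u\text{ or }v\text{ is false}\}.$$
The *honest action* is $w^*_{i+1}$ when $i<\ell$. When $i=\ell$, it is $1$ if both $u$ and $v$ are true, and $0$ otherwise. In both cases it depends only on the label. We claim that at every exam state
$$c(s,a)+\gamma\,\mathbb E[U(s')|s,a]\ge U(s),\tag{4}$$
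with equality for the honest action. There are three cases.

- Suppose that $i<\ell$. Adding a bit cannot turn a false claim into a true one, and adding $w^*_{i+1}$ keeps a true claim true. This gives (4), with equality for the honest action.
- Suppose that $i=\ell$ and both claims are true. Then $U(s)=0$, so (4) holds. The claim $v$ passes $\rho$ because $w^*$ does. Hence action $1$ is free and leads only to states with $U=0$.
- Suppose that $i=\ell$ and at least one claim is false, so that $U(s)=f_j$. Rule 2 costs $f_j$ and leads to states with $U=0$, which gives equality. Under rule 3, a false claim is selected with probability at least $1/2$. If $j<J-1$, the left side of (4) is then at least $\gamma^{\ell+1}f_{j+1}/2\ge f_j$. If $j=J-1$, it is at least $\gamma/2\ge1/4=f_j$.

Let $x$ be a single-label belief on exam states, and let $\sigma$ be the first time that an audit entry is reached. An entry is identified by its label, and by (2) its optimal cost equals $U$. Therefore, with $\gamma^\infty=0$,
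$$W^*(x)=\inf_\pi\mathbb E_\pi\Big[\sum_{\tau<\sigma}\gamma^\tau c(s_\tau,a_\tau)+\gamma^\sigma U(s_\sigma)\Big].$$
Telescoping (4) shows that the expectation is at least $\langle x,U\rangle$ for every policy. The honest actions attain equality, and they form an admissible policy because they depend only on labels. Thus
$$W^*(x)=\langle x,U\rangle.\tag{5}$$
On single-label beliefs in an audit, (3) bounds the error by $4k/H$. Lemma 4 now gives $\varepsilon\le4K/H$.

**Part 2.** By (5), $W^*(\nu_0)=0$, so the loss of a policy equals its expected discounted cost. Until an audit is entered, time is divided into *rounds* of $\ell+1$ steps. In each round one string is announced and one test is applied. Put $R=\lfloor H/(2(\ell+1))\rfloor\le H/4$. Let $E$ be the event that a convincing string is announced in one of the first $R$ rounds. We show that $\mathbb P(E)\le1/2$ forces a loss of at least $B$.

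For $h\le R$, let $G_h$ be the event that round $h$ takes place, its string is not convincing, and its test is passed. The labels seen during the announcement do not depend on the fresh test. Conditional on all earlier rounds, the string and the test are therefore independent, and $G_h$ has probability at most $2^{-t}$. By a union bound, the probability that some $J$ consecutive events $G_h$ all occur is at most $R2^{-tJ}\le1/4$.

With probability at least $1/4$, neither this event nor $E$ occurs. Entering an audit requires $J$ consecutive passes, so in that case all $R$ rounds take place, and every $J$ consecutive rounds contain a failed test. Each failure costs at least $4^{-J}$, with a discount factor of at least $\gamma^{H/2}\ge1/2$. Since $H\ge4KJ$, the number of failures is at least
$$\lfloor R/J\rfloor\ge\lfloor H/(2KJ)\rfloor\ge H/(4KJ).$$
The loss is therefore at least
$$\frac14\cdot\frac12\cdot4^{-J}\cdot\frac{H}{4KJ}=B.\qquad\blacksquare$$
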